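\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\def\ep{\hbox{ }\hfill$\Box$\medskip}
\def\A{{\cal A}}
\def\R{\mathbb{R}}

\begin{document}

\title{Computational Complexity of Tensor Complementarity Problems with Strong $P$ Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bai, Huang and Wang introduced strong $P$ tensors and proved that the corresponding tensor complementarity problem (TCP) always has exactly one solution. We determine how hard it is to find this solution. For every fixed even order $m\geq4$, approximately solving the TCP with an explicitly given strong $P$ tensor is complete for the class PromiseUEOPL. Hence no polynomial-time algorithm exists under known cryptographic assumptions, and order four is as hard as any higher order. Strong $P$ tensors of odd order do not exist, so the only remaining order is two, where the problem is the $P$-matrix linear complementarity problem. The main tool is a reduction from smooth mappings to cubic polynomial mappings that keeps the principal minors of the Jacobian positive on the whole space.
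\vspace{3mm}

\noindent{\bf Key words:}\hspace{2mm} Tensor complementarity problem; Strong $P$ tensor; Global uniqueness and solvability; Computational complexity; Unique end of potential line
\vspace{3mm}

\noindent{\bf Mathematics Subject Classifications (2020):}\hspace{2mm} 90C33; 90C60; 15A69; 68Q17
\end{abstract}

\section{Introduction}

By the theorem of Samelson, Thrall and Wesler \cite{stw}, $P$-matrices are exactly the matrices whose linear complementarity problem has one solution for every right-hand side. This is called the GUS-property. Song and Qi \cite{sq} asked whether $P$ tensors play the same role for the tensor complementarity problem. Bai, Huang and Wang \cite{bhw} showed that they do not, and recovered the GUS-property for the smaller class of {\it strong $P$ tensors}. Further criteria were given in \cite{gowda,glqx}.

With existence and uniqueness settled, one wants to compute the solution. {\it Can the solution for a strong $P$ tensor be found efficiently?} For matrices this question has been open for decades. Fearnley, Gordon, Mehta and Savani \cite{fgms} placed the matrix problem in UEOPL, a class of search problems with unique solutions that also contains simple stochastic games and unique sink orientations. They conjectured that it is hard for this class \cite[Conjecture 3]{fgms}. For tensors, Gowda's matrix based construction \cite[Proposition 6.3]{gowda} shows that problems with the GUS-property include the matrix case, and we know of no stronger lower bound. Conditional hardness has recently been proved for unique Nash equilibria \cite{ggh} and for Tarski fixed points \cite{bfhs}. In the former, uniqueness is promised for a single instance only, and in the latter the mapping is given by a circuit. A strong $P$ tensor is much more constrained: it is a homogeneous polynomial mapping of fixed degree, given by its coefficients, that satisfies an inequality at every pair of points of $\R^n$.

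In this paper, we prove the tensor analogue of the above conjecture for every even order $m\geq4$, together with a matching upper bound. Hardness extends to tensors of every odd order $m\geq5$ with the GUS-property. The matrix case is not settled here.

The main difficulty is to lower the degree. Giving each gate of a circuit its own variable destroys the $P$-property at points where these variables hold wrong values. The degree reduction known from the Jacobian conjecture \cite{bcw} does not help, since it starts from an expanded polynomial and controls only the determinant. We add multiplier variables in such a way that a wrong gate value contributes its squared error to the diagonal of a Schur complement.

Sect. 2 collects definitions and two lemmas. In Sect. 3, we encode a complete problem by a smooth $P$-function, and in Sect. 4 we replace this function by a cubic mapping. Sect. 5 contains the main theorems, and Sect. 6 some concluding remarks.

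\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm (the Frobenius norm for a matrix variable), $\|\cdot\|$ for the operator norm, $x\circ y$ for the componentwise product and $x^{[d]}$ for the componentwise power. Let $T_{m,n}$ denote the set of real tensors of order $m$ and dimension $n$. For $\A\in T_{m,n}$ put $(\A x^{m-1})_i=\sum a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}$. The problem TCP$(q,\A)$ asks for $x$ with
$$
x\geq0,\qquad \A x^{m-1}+q\geq0,\qquad x^T(\A x^{m-1}+q)=0 .
$$
We call $x$ an {\it $\varepsilon$-solution} if $|\min\{x,\A x^{m-1}+q\}|\leq\varepsilon$, where the minimum is componentwise.

\begin{Definition}[\cite{mr,bhw}]
A mapping $F:\R^n\to\R^n$ is a {\bf $P$-function} if $\max_i(x_i-y_i)(F_i(x)-F_i(y))>0$ whenever $x\neq y$. A tensor $\A\in T_{m,n}$ is a {\bf strong $P$ tensor} if $x\mapsto\A x^{m-1}$ is a $P$-function.
\end{Definition}

A strong $P$ tensor has even order and has the GUS-property \cite{bhw}. By compactness, there is $\alpha>0$ such that
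\begin{equation}\label{alpha}
\max_i x_i(\A x^{m-1})_i\geq\alpha|x|^m\qquad\forall x\in\R^n .
\end{equation}
Constants of this kind were studied in \cite{sq}. We include $\alpha$ in the input, which bounds the size of the solution and can only make the problem easier.

\begin{Definition}
\begin{itemize}
\item[(i)] For a fixed even $m$, the problem {\bf SP$(m)$} is the following. Given the rational entries of a strong $P$ tensor $\A\in T_{m,n}$, a rational vector $q$, and rationals $\alpha,\varepsilon>0$ such that (\ref{alpha}) holds, find an $\varepsilon$-solution of TCP$(q,\A)$. All numbers are written in binary.
\item[(ii)] The problem {\bf Sink-of-Verifiable-Line (SVL)} \cite{bpr} concerns a sequence $s_0,s_1,\ldots,s_{2^k}$ in $\{0,\ldots,2^k-1\}$. We are given $s_0$ and Boolean circuits $S,V$ such that $S(t,s_t)=s_{t+1}$, and $V(t,s)=1$ iff $s=s_t$. The task is to find the sink $s_{2^k}$.
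\end{itemize}
\end{Definition}

The hypotheses in both problems are promises. SVL is complete for PromiseUEOPL, the promise version of UEOPL \cite{fgms}. Membership follows from the pebbling argument of \cite{bpr,hy,fgms}. Conversely, a unique line with an increasing potential becomes a verifiable line if each vertex is repeated until the time reaches the potential of its successor. Our question can now be stated precisely.
\begin{itemize}
\item[{\bf Q1}] {\it What is the computational complexity of SP$(m)$?}
\end{itemize}

A positive number is {\it moderate} if it lies between $2^{-p}$ and $2^p$, where $p$ is a fixed polynomial in the input length. A product of polynomially many such numbers is moderate. The letters $C$ and $c$ denote moderate constants that may change from line to line. A parameter that is taken ``large'' or ``small'' is always a moderate power of two. Each proof makes a bounded number of successive choices of this kind, so they can be made in polynomial time.

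We use two forms of Hadamard's theorem for a $C^1$ mapping $F:\R^n\to\R^n$ with everywhere nonsingular Jacobian $DF$ \cite[Sect. 5.3]{or}. If $\|DF(x)^{-1}\|\leq C$ for all $x$, then $F$ is a bijection with $C$-Lipschitz inverse. If $|F(x)|\to\infty$ as $|x|\to\infty$, then $F$ is a bijection.

For a square matrix $J$, let
$$
\pi(J)=\min_{|v|=1}\max_i v_i(Jv)_i .
$$
All principal minors of $J$ are positive, that is, $J$ is a $P$-matrix, iff $\pi(J)>0$ \cite{gn}. Clearly $\pi(J+E)\geq\pi(J)-\|E\|$, and $\pi(J+sI)\geq\pi(J)$ for $s\geq0$.

\begin{Lemma}[\cite{gn,mr}]\label{lem-GN}
Let $F:\R^n\to\R^n$ be differentiable. If $DF(x)$ is a $P$-matrix for all $x$, then $F$ is a $P$-function. If $F$ is a $P$-function, then all principal minors of $DF(x)$ are nonnegative.
\end{Lemma}

The next lemma allows us to work with leading principal minors only. The use of a graded scaling for such matrices goes back to Fisher and Fuller \cite{ff}.

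\begin{Lemma}\label{lem-cong}
Given $n$ and a moderate $M$, one can compute in polynomial time an invertible rational matrix $U$ and a moderate $\gamma$ such that $\pi(UJU^T)\geq\gamma$ for every $n\times n$ matrix $J$ with $\|J\|\leq M$ whose leading principal minors are at least $1/M$.
\end{Lemma}

{\bf Proof.} Let $Y=(i^{\,l-1})_{i,l=1}^n$ and $U=Y\,{\rm diag}(t,t^2,\ldots,t^n)$. For an index set $Z$ of size $j$, the Cauchy--Binet formula gives
$$
\det(UJU^T)_{ZZ}=\sum_{|I|=|K|=j}t^{\Sigma I+\Sigma K}\det Y_{ZI}\,\det Y_{ZK}\,\det J_{IK},
$$
where $\Sigma I$ is the sum of the elements of $I$. For $I=K=\{1,\ldots,j\}$, the Vandermonde determinant $\det Y_{ZI}$ is a nonzero integer, so this term is at least $t^{j(j+1)}/M$. The other terms total at most $Ct^{j(j+1)+1}$ in absolute value. For small $t$, all principal minors of $A=UJU^T$ are therefore at least $c$. Hence all matrices within some moderate distance $c_1$ of $A$ are $P$-matrices.

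Suppose that $|v|=1$ and $v_i(Av)_i\leq\tau^2$ for all $i$. In each positive product, one factor is at most $\tau$ in absolute value, and we replace it by zero. This gives $v',w'$ within $\sqrt n\tau$ of $v,Av$ with $v'_iw'_i\leq0$ for all $i$. If $\tau$ is small, then $v'\neq0$ and some rank-one perturbation of $A$ of norm less than $c_1$ maps $v'$ to $w'$. This is impossible for a $P$-matrix, so we may take $\gamma=\tau^2$.
\ep

\section{Verifiable Lines and Smooth $P$-Functions}

We call a mapping {\it tame} if it is $C^2$, if it and its first two derivatives have a moderate bound on the whole space, and if its values at rational points can be computed to any number of bits in polynomial time. Put
$$
\chi(t)=\max\{t,0\}^3,\qquad
\sigma(t)=\tfrac16\bigl[\chi(3t)-3\chi(3t-1)+3\chi(3t-2)-\chi(3t-3)\bigr].
$$
Then $\sigma$ is $C^2$ and nondecreasing, $\sigma(t)=0$ for $t\leq0$, and $\sigma(t)=1$ for $t\geq1$.

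The following construction is a smooth version of the halving recursion that \cite{fgms} used for discrete contractions; see also \cite{bfhs}.

\begin{Proposition}\label{prop-h}
From an SVL instance one can construct in polynomial time moderate numbers $M\geq1$ and $\gamma$ and a mapping $h(x)=Hx+\Phi(x)$ on $\R^n$ such that
\begin{itemize}
\item[(i)] $H$ is rational, $x^THx\geq\gamma|x|^2$, and $\Phi$ is tame and vanishes for $|x|\geq M$;
\item[(ii)] $\pi(Dh(x))\geq\gamma$ for all $x$;
\item[(iii)] the sink can be computed in polynomial time from any rational point within distance $\gamma$ of a point $x$ with $|h(x)|\leq\gamma$.
\end{itemize}
\end{Proposition}

{\bf Proof.} Let $n=k+1$ and $x=(x_0,\ldots,x_k)$. Put $a_k=0$, and for $j=k,\ldots,1$ define
$$
b_j=a_j+2^{j-1},\qquad d_j=|x_j-s_{b_j}|,\qquad
a_{j-1}=\begin{cases}b_j&\mbox{if }d_j<1/2,\\ a_j&\mbox{otherwise.}\end{cases}
$$
Put also $b_0=a_0+1$. The times $a_j,b_j$ depend only on $x_{j+1},\ldots,x_k$. Let $e_j$ be the distance from $d_j$ to $\{0\}\cup[1,\infty)$, and let
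$$
\theta_j=\frac{k+2-j}{4(k+2)},\qquad
\psi_j(t)=\sigma\Bigl(\frac{\theta_j-|t|}{\theta_j-\theta_{j+1}}\Bigr).
$$
If $\psi_j(t)\neq0$, then $|t|<\theta_j\leq1/4$, and hence $\psi_l(t)=1$ for all $l<j$. With an extra variable $t$, define successively for $j=0,\ldots,k$
\begin{equation}\label{def-f}
f_j=x_j-s_{b_j}\omega_j,\qquad
\omega_j=\psi_j(t)\prod_{i<j}\psi_j(f_i)\prod_{i>j}\psi_j(e_i).
\end{equation}

{\bf Part 1} (smoothness). Consider $c_j=s_{b_j}\prod_{i>j}\psi_j(e_i)$, a function of $x_{j+1},\ldots,x_k$. Near a point where no $d_i$ with $i>j$ equals $1/2$, the times involved are constant and each $\psi_j(e_i)$ is a $C^2$ function of $x_i$. At any other point, take the largest $i$ with $d_i=1/2$. Then $b_i$ is locally constant and $\psi_j(e_i)$ vanishes nearby. So $c_j$ is $C^2$ with moderate bounds. Bounds $A_j\geq1$ and $B_j$ for the first and second derivatives of $f_0,\ldots,f_j$ in $(x,t)$ can be chosen with $A_j\leq CA_{j-1}$ and $B_j\leq C(B_{j-1}+A_{j-1}^2)$. Hence they are moderate.

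{\bf Part 2} (evaluation). Let $x$ be rational, and suppose that $a_j$ and $s_{a_j}$ are known. By applying $V(b_j,\cdot)$ to the integers near $x_j$, we decide whether $d_j<1$, and if so we learn $s_{b_j}$. In either case we obtain $e_j$, $a_{j-1}$ and $s_{a_{j-1}}$. At the end, $S$ gives $s_{b_0}$.

It remains to handle $j\geq1$ with $d_j\geq1$. We claim that then $\omega_j\neq0$ implies $b_j=b_0$. We have $e_j=0$ and $a_{j-1}=a_j$. Let $1\leq l<j$, and assume inductively that $d_i=|f_i|$ for $l<i<j$. Every argument of $\psi_l$ in $\omega_l$ is then less than $\theta_j$ in absolute value. So $\omega_l=1$, $d_l=|f_l|<1/4$ and $a_{l-1}=b_l$. It follows that
$$
b_0=a_j+\sum_{l=1}^{j-1}2^{l-1}+1=b_j .
$$
Thus every $s_{b_j}$ that we have not learned may be replaced by $0$ in (\ref{def-f}). The recursion can now be evaluated with rounding, and errors grow by a moderate factor.

{\bf Part 3} (minors and the zero). For fixed $t$, the differential $df_j-dx_j$ is a linear combination of the $df_i$ with $i<j$ and the $dx_i$ with $i>j$. So $D_xf$ is the product of a unit lower triangular and a unit upper triangular matrix, and all its leading principal minors equal $1$.

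Now substitute $t=|x|^2/R^2$. Then $f(x)=x$ for $|x|\geq R$, and the Jacobian changes by at most $C/R$. For large $R$ the leading principal minors are at least $1/2$, so $f^{-1}$ exists and is $C$-Lipschitz. Define $x^*$ by $x^*_j=s_{b_j}$ for $j=k,\ldots,0$. At this point all $e_j$ vanish, and $\psi_j(t)=1$ if $R$ is large. By induction, $f(x^*)=0$. Moreover $x^*_0=s_{2^k}$.

Finally, take $U$ from Lemma \ref{lem-cong}, and put $h(x)=Uf(U^Tx)$ and $H=UU^T$. Then (i) and (ii) hold for large $M$ and small $\gamma$. If $|h(x)|\leq\gamma$, then $|U^Tx-x^*|\leq C\gamma$, so (iii) follows by rounding when $\gamma$ is small.
\ep

For a function $\varphi:\R\to\R$, a {\it $\varphi$-circuit} with input $x$ is a list of gates $y_1,y_2,\ldots$, where $y_j$ is the value of $\varphi$ at an affine function of $x,y_1,\ldots,y_{j-1}$. Its output is an affine function of $(x,y)$. All coefficients are rational. From now on, $\phi$ denotes the inverse function of $t\mapsto t+t^3$.

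The next proof reads digits at several shifted points, a familiar device from \cite{dgp,fghs}. Here we must also approximate the derivative, and do so on the whole space.

\begin{Lemma}\label{lem-circ}
Let $\Phi$ be tame and vanish for $|x|\geq M$, and let $M,\delta$ be moderate. One can construct in polynomial time a $\phi$-circuit whose output $\tilde\Phi$ satisfies $|\tilde\Phi-\Phi|\leq\delta$ and $\|D\tilde\Phi-D\Phi\|\leq\delta$ on $\R^n$.
\end{Lemma}

{\bf Proof.} We say that two mappings are {\it $\delta$-close} on a set if these two inequalities hold there.

{\bf Part 1}. We show that every tame $\Psi$ is $\delta$-close on a moderate box $[-M',M']^n$ to a $\chi$-circuit whose gate values are at most $C$ on the box. Such circuits compute $\sigma$. They also compute products, since $t^3=\chi(t)-\chi(-t)$ and $6t^2=(t+1)^3-(t-1)^3-2$.

Fix a small mesh $\Delta$ and put $\theta=1/(4n+4)$. For $i\in\{0,\ldots,n\}$ and a coordinate $x_l$, let $t_p=(x_l+M')/\Delta+i/(n+1)$, where $p=O(\log(M'/\Delta))$ is such that $0\leq t_p<2^p$ on the box. For $j=p-1,\ldots,0$, compute
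$$
\beta_j=\sigma\bigl((t_{j+1}-2^j)/\theta\bigr),\qquad t_j=t_{j+1}-2^j\beta_j .
$$
Let $\omega_i(x)$ be the product, over all $l$ and $j$, of $\sigma(|t_{j+1}-2^j|/\theta-1)$. A $\chi$-circuit computes it, as $\sigma(|s|-1)=\sigma(s-1)+\sigma(-s-1)$. Where $\omega_i>0$, the $\beta_j$ are locally constant and are the binary digits of $\lfloor t_p\rfloor$. Where $\omega_i=0$, its gradient vanishes, because $\omega_i\geq0$. Hence $|\nabla\omega_i|\leq Cp/\Delta$.

If every $t_p$ is at least $2\theta$ away from the integers, then $\omega_i=1$. Each coordinate violates this for at most one $i$, so at each point some $\omega_i$ equals $1$. Thus the functions $w_i=\omega_i\prod_{l<i}(1-\omega_l)$ sum to $1$.

The digits identify a cell of side $\Delta$. A Boolean circuit computes $\Psi$ at a corner of this cell with error $\Delta^2$, and $D\Psi$ by finite differences with error $C\Delta$. We simulate it by the operations $uv$ and $1-u$, which preserve $[0,1]$, and form the resulting first-order Taylor polynomial $T_i(x)$. Where $\omega_i>0$, we have $|T_i-\Psi|\leq C\Delta^2$ and $\|DT_i-D\Psi\|\leq C\Delta$. So $\sum_iw_iT_i$ is $Cp\Delta$-close to $\Psi$, which suffices for small $\Delta$.

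{\bf Part 2}. We change the gate function from $\chi$ to $t^3$, and then to $\phi$. If each gate function is replaced by one that is $\tau$-close to it on a long enough interval, then by induction over the gates the new output is $C\tau$-close to the old one on the box. So it suffices to approximate a single gate.

By homogeneity, $\chi$ need only be approximated on $[-1,1]$. Let $s$ be an iterate of $t\mapsto(3t-t^3)/2$. It is odd, and it is increasing and concave on $[0,1]$, with $s(1)=1$. After $O(\log(1/\tau))$ iterations, $s(\tau/2)\geq1-\tau$. Concavity gives $ts'(t)\leq1$ on $[0,1]$, and $ts'(t)\leq2(s(t)-s(t/2))\leq2\tau$ on $[\tau,1]$. Hence $t^3(1+s(t))/2$ is $3\tau$-close to $\chi$ on $[-1,1]$, and it is computed by cube gates with bounded values. Next, $\tau^{-3}(\tau t-\phi(\tau t))=(\phi(\tau t)/\tau)^3$ is $C\tau^2$-close to $t^3$ on a moderate interval. So Part 1 holds for $\phi$-circuits.

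{\bf Part 3}. The functions
$$
\beta(t)=\tfrac16(\phi(8t)-2\phi(t)),\qquad \bar\beta(t)=\phi(t+1)-\phi(t-1)
$$
are bounded, together with their first two derivatives. We have $\beta(0)=0$ and $\beta'(0)=1$, while $\bar\beta$ is even and strictly decreasing in $|t|$. Fix an increasing rational affine function $\ell$ with $\ell(\bar\beta(1))\geq1$ and $\ell(\bar\beta(2))\leq0$. Consider the tame mapping $\Psi(u,v)=\Phi(u)\prod_i\sigma(\ell(v_i))$, and substitute
$$
u_i=R\beta(x_i/R),\qquad v_i=\bar\beta(x_i/M).
$$
The product equals $1$ on $[-M,M]^n$ and $0$ outside $[-2M,2M]^n$. On the latter box, $u(x)$ is $(C/R)$-close to $x$. So for large $R$, the composition is $(\delta/2)$-close to $\Phi$ on $\R^n$. The substitution is a $\phi$-circuit with bounded derivative that maps $\R^n$ into a moderate box. Approximating $\Psi$ on that box by Parts 1 and 2 completes the proof.
\ep

\section{Reduction to Cubic Mappings}

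We begin with an example that shows both the obstacle and the remedy.

\begin{Example}
Compute the increasing function $x+x^3$ with the gate $y=x^2$, and put $r=y-x^2$. The mapping $(y,x)\mapsto(r,\;x+xy)$ has Jacobian determinant $1+3x^2+r$, which changes sign. On the other hand, the Jacobian of the cubic mapping
$$
(y,w,x)\mapsto(r,\;\;w-xr,\;\;x+xy+wr)
$$
has the leading principal minors $1$, $1$ and $1+3x^2+r+r^2$, which are positive everywhere. Where the first two components vanish, the third is still $x+x^3$.
\end{Example}

To obtain a tensor, we need in addition that the minors grow at the full rate at infinity. This accounts for the further terms in the construction below.

\begin{Theorem}\label{thm-cubic}
Let $h$ satisfy (i) and (ii) of Proposition \ref{prop-h}. One can compute in polynomial time a cubic polynomial mapping $G:\R^N\to\R^N$ with rational coefficients such that
\begin{itemize}
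\item[(i)] for all $z$ and $j$, the $j$th leading principal minor of $DG(z)$ is at least $c(1+|z|^2)^j$;
\item[(ii)] $G$ has exactly one zero, its norm is at most $C$, and the vector $x$ of its last $n$ coordinates satisfies $|h(x)|\leq\gamma$.
\end{itemize}
\end{Theorem}

{\bf Proof.} By Lemma \ref{lem-circ}, some $\phi$-circuit computes a mapping $\tilde h$ that is $(\gamma/8)$-close to $h$ on $\R^n$. Call its input $a$, write its $j$th gate value as $\kappa^jy_j$, and let $\Lambda={\rm diag}(\kappa,\kappa^2,\ldots)$. The gate equations become
$$
g(y,a):=y+\Lambda^2y^{[3]}-Ay-Ba-b=0 .
$$
The entries of $A$ and $B$ are at most $C/\kappa$ in absolute value, so for large $\kappa$ we have $\|A\|\leq1/3$ and $\|B\|\leq1/150$. In particular, $g$ is strongly monotone in $y$ with modulus $2/3$. If $y(a)$ is its zero, then $\tilde h(a)=o(y(a),a)$ with $o$ affine. After multiplying $h$, $o$ and $\gamma$ by a common small factor, we may assume that the linear part of $o$ has norm at most $1$.

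We choose six parameters in the following order:
$$
\lambda\ \mbox{large},\quad\nu\ \mbox{small},\quad K\ \mbox{large},\quad\mu\ \mbox{small},\quad L\ \mbox{large},\quad\eta\ \mbox{small}.
$$
In particular, $\lambda\geq16$, $L\geq K$ and $\nu,\eta\leq0.01$. A constant $C_0$ is independent of all six. Constants $C_\nu$, $C_\mu$, $C_L$ may depend on the parameters up to and including the subscript. The constants in $O(\cdot)$ are absolute.

Introduce a vector $v$ of the same length as $y$ and a vector $x\in\R^n$, and put
$$
\rho=v-\Lambda y^{[2]},\qquad
\bar g=g+\Lambda y\circ\rho=y+\Lambda y\circ v-Ay-Ba-b,
$$
$$
r=\bigl(K(a-x),\;K\bar g,\;L\rho\bigr).
$$
The residual $r$ is quadratic. Let $W$ be a matrix variable of the same shape as $xr^T$. Write
$$
u=(y,v),\qquad\xi=(W,x),\qquad\zeta=(a,\xi),\qquad z=(u,a,W,x),
$$
$$
Q_1=|u|^2+\eta^2|\zeta|^2,\qquad Q_2=Q_1+|a|^2,\qquad Q=|z|^2 .
$$
The cubic mapping $G=(G_u,G_a,G_W,G_x)$ is defined by
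\begin{equation}\label{def-G}
\begin{aligned}
G_u&=(g,\rho)+\eta Q_1u, &\qquad G_a&=(1+\mu Q_2)a-x,\\
G_W&=(\lambda+\nu Q)W-xr^T, & G_x&=o(y,a)+Wr+\nu Qx .
\end{aligned}
\end{equation}

Fix $z$. A dot denotes the derivative at $z$ in a direction $\dot z$. We prove (i) by induction on $j$. As the $(j-1)$th minor is nonzero, there is a direction with
$$
\dot z_j=1,\qquad\dot z_i=0\ \ (i>j),\qquad\dot G_i=0\ \ (i<j).
$$
The ratio of the $j$th minor to the $(j-1)$th is $\Pi:=\dot G_j$, and $\dot z_i\dot G_i=0$ for $i\neq j$. So it suffices to prove
\begin{equation}\label{goal}
\Pi\geq c(1+Q).
\end{equation}
Parts 1--3 establish (\ref{goal}), and Part 4 proves (ii).

{\bf Part 1} (the blocks $u$ and $a$). With $p=|\Lambda y\circ\dot y|$,
$$
\dot y^T\dot g+\dot v^T\dot\rho\geq\tfrac23|\dot y|^2+3p^2-2p|\dot v|+|\dot v|^2-\tfrac1{150}|\dot y||\dot a|
\geq\tfrac23|\dot u|^2-\tfrac1{150}|\dot u||\dot a| .
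$$
Since $2\eta|u||\zeta|\leq Q_1$, we also have $\dot Q_1\,u^T\dot u\geq-\eta Q_1|\dot u||\dot\zeta|$. Therefore
$$
\dot u^T\dot G_u\geq|\dot u|\Bigl[(\tfrac23+\eta Q_1)|\dot u|-\tfrac1{150}|\dot a|-\eta^2Q_1|\dot\zeta|\Bigr].
$$
If $j$ lies in the block $u$, then $\dot\zeta=0$ and $\Pi\geq\frac23+\eta Q_1$. This gives (\ref{goal}), as $Q_1\geq\eta^2Q$. Otherwise $\dot G_u=0$, and so
$$
|\dot u|\leq0.01|\dot a|+\eta|\dot\zeta|\leq0.02|\dot a|+\eta|\dot\xi| .
$$
It follows that
\begin{equation}\label{aQ}
|a||\dot Q_1|\leq2|a|\sqrt{Q_1}\,(|\dot u|+\eta|\dot\zeta|)\leq Q_2\,(0.03|\dot a|+2\eta|\dot\xi|),
\end{equation}
and hence
$$
\dot a^T\dot G_a\geq|\dot a|\Bigl[(1+\mu Q_2)(0.97|\dot a|-2\eta|\dot\xi|)-|\dot x|\Bigr].
$$
If $j$ lies in the block $a$, then $\dot\xi=0$ and (\ref{goal}) follows. From now on $j$ lies in the block $\xi$. Then $\dot G_a=0$ as well, and the above estimates give
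\begin{equation}\label{gain}
|\dot u|+|\dot a|\leq\frac{1.06\,|\dot x|}{1+\mu Q_2}+4\eta|\dot\xi|\leq1.1|\dot\xi|,
\qquad |\dot Q|\leq3|z||\dot\xi| .
\end{equation}
Note that either $\dot x=0$ or $\dot G_W=0$.

{\bf Part 2} (the residual is almost constant along $\dot z$). We claim that
\begin{equation}\label{rdot}
|\dot r|\leq\nu^2(1+|z|)|\dot\xi| .
\end{equation}
Put $\epsilon=\nu^2/3$. We bound each of the three blocks of $\dot r$ by $\epsilon(1+|z|)|\dot\xi|$.

For the first block, $\dot a-\dot x=-\mu(Q_2\dot a+\dot Q_2a)$. By (\ref{aQ}), (\ref{gain}) and $Q_2\leq2Q$,
$$
|\dot a-\dot x|\leq\min\{4\mu Q_2,\;2.1\}\,|\dot\xi|\leq5\sqrt\mu\,|z||\dot\xi| .
$$
So it suffices that $5K\sqrt\mu\leq\epsilon$.

The quadratic terms of $\bar g$ and $\rho$ involve only $u$. By (\ref{gain}) and $Q_2\geq|u|^2$,
$$
|\dot{\bar g}|+|\dot\rho|\leq C_0(1+|u|)(|\dot u|+|\dot a|)\leq C_\mu(1+\eta|z|)|\dot\xi| .
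$$
With this value of $C_\mu$, put $R_1=2KC_\mu/\epsilon$ and $R_2=2LC_\mu/\epsilon$, and require $\eta\leq1/R_2$. The desired bound then holds for the second block when $|z|\geq R_1$, and for the third when $|z|\geq R_2$. Observe that $R_1$ does not depend on $L$.

If $|z|\leq R_2$, then $\dot G_u=0$ gives $|\dot g|+|\dot\rho|\leq C_L\eta|\dot\xi|$. For small $\eta$, this settles the third block. If $|z|\leq R_1$, then by (\ref{gain}),
$$
|\dot{\bar g}|=|\dot g+\Lambda y\circ\dot\rho+\Lambda\rho\circ\dot y|\leq C_0|\rho||\dot x|+C_L\eta|\dot\xi| .
$$
If $\dot x\neq0$, then $\dot G_W=0$. For the columns $W_3$ of $W$ that correspond to $L\rho$, this reads
$$
L\dot x\rho^T=(\lambda+\nu Q)\dot W_3+\nu\dot QW_3-Lx\dot\rho^T .
$$
By $|z|\leq R_1$ and the bound for the third block, the right side has norm at most $C_\mu|\dot\xi|$. Thus in all cases $K|\dot{\bar g}|\leq(C_\mu/L+C_L\eta)|\dot\xi|$. Taking $L$ large and then $\eta$ small proves (\ref{rdot}).

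{\bf Part 3} (the block $\xi$). Now $\Pi$ is the inner product of $(\dot W,\dot x)$ with $(\dot G_W,\dot G_x)$. The two terms $\pm\dot x^T\dot Wr$ cancel, so
$$
\Pi=\lambda|\dot W|^2+\dot x^T\dot o+(\dot x^TW-x^T\dot W)\dot r+\nu Q|\dot\xi|^2+\nu\dot Q\,\xi^T\dot\xi .
$$
By (\ref{rdot}), the third term is at most $\nu^2(1+2Q)|\dot\xi|^2$ in absolute value. Put $X=\xi^T\dot\xi$ and $Y=u^T\dot u+a^T\dot a$. By (\ref{gain}),
$$
\dot Q\,\xi^T\dot\xi=2X^2+2XY\geq-Y^2/2\geq-0.61\,Q|\dot\xi|^2 .
$$
Since $|\dot o|\leq2|\dot\xi|$, we obtain
\begin{equation}\label{energy}
\Pi\geq\lambda|\dot W|^2+\dot x^T\dot o+(\tfrac14\nu Q-\nu)|\dot\xi|^2
\geq\lambda|\dot W|^2+(\tfrac14\nu Q-3)|\dot\xi|^2 .
\end{equation}
If $\nu Q\geq24$, then $\Pi\geq\nu Q/8$ and (\ref{goal}) holds. Let $\nu Q<24$. It is then enough to show $\Pi\geq c$. If $\lambda|\dot W|^2\geq4|\dot\xi|^2$, then $\Pi\geq1$. So assume $\lambda|\dot W|^2<4|\dot\xi|^2$.

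In this case $|\dot\xi|\leq2|\dot x|$, so $j$ lies in the block $x$, $|\dot x|\geq1$ and $\dot G_W=0$. That is,
$$
\dot xr^T=\lambda\dot W+E,\qquad E=\nu Q\dot W+\nu\dot QW-x\dot r^T .
$$
By (\ref{gain}) and (\ref{rdot}), $|E|=O(|\dot x|)$. Consequently,
\begin{equation}\label{penalty}
|r|=O(\sqrt\lambda),\qquad
\Bigl|\dot Wr-\frac{|r|^2}{\lambda}\dot x\Bigr|=\frac{|Er|}{\lambda}=O(\lambda^{-1/2})|\dot x| .
\end{equation}
Also $|\dot r|\leq|\dot x|$ by (\ref{rdot}). Since $|z|\leq C_\nu$, $L\geq K$ and $g=\bar g-\Lambda y\circ\rho$, the bounds on $r$ and $\dot r$ give
$$
|a-x|+|g|\leq C_\nu/K,\qquad|\dot a-\dot x|+|\dot g|\leq C_\nu|\dot x|/K .
$$
Strong monotonicity gives $|y-y(a)|\leq\frac32|g|$ and $\|(D_yg)^{-1}\|\leq\frac32$. Comparing
$$
\dot y=D_yg(y,a)^{-1}(B\dot a+\dot g)\quad\mbox{with}\quad Dy(a)\dot x=D_yg(y(a),a)^{-1}B\dot x,
$$
we get $|\dot o-D\tilde h(a)\dot x|\leq C_\nu|\dot x|/K$. As $Dh$ is $C_0$-Lipschitz, for large $K$ we have
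\begin{equation}\label{odot}
|\dot o-Dh(x)\dot x|\leq\tfrac14\gamma|\dot x| .
\end{equation}
Two cases remain.
\begin{itemize}
\item If $|x|>M$, then $Dh(x)=H$. The first inequality in (\ref{energy}) gives $\Pi\geq(\frac34\gamma-4\nu)|\dot x|^2\geq\gamma/2$ for small $\nu$.
\item If $|x|\leq M$, put $s=\nu Q+|r|^2/\lambda$. We have $\dot G_x=\dot o+\dot Wr+W\dot r+\nu Q\dot x+\nu\dot Qx$. By (\ref{gain}), (\ref{rdot}), (\ref{penalty}) and (\ref{odot}),
$$
|\dot G_x-(Dh(x)+sI)\dot x|\leq\bigl[\tfrac14\gamma+O(\lambda^{-1/2}+M\sqrt\nu)\bigr]|\dot x|\leq\tfrac12\gamma|\dot x|
$$
for large $\lambda$ and small $\nu$. Since $\pi(Dh(x)+sI)\geq\gamma$, some product $\dot x_i(\dot G_x)_i$ is at least $\gamma/2$. The only product that can be nonzero is $\Pi$.
\end{itemize}
This proves (\ref{goal}), and hence (i).

{\bf Part 4} (the zero). By (i) and Cramer's rule, $\|DG(z)^{-1}\|\leq C$, so $G$ has exactly one zero $z$. At this point
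$$
g=-\eta Q_1y,\qquad(1+\eta Q_1)v=\Lambda y^{[2]},\qquad x=(1+\mu Q_2)a,
$$
$$
W=\frac{xr^T}{\lambda+\nu Q},\qquad o+sx=0,\quad\mbox{where now }\ s=\nu Q+\frac{|r|^2}{\lambda+\nu Q}.
$$
Thus $|a|\leq|x|$, and $y^Tg\leq0$ gives $|y|+|o|\leq C_0(1+|x|)$. Also $|W|^2\leq s|x|^2=|o||x|$. Therefore
$$
|z|\leq C_0(1+|x|)^2,\qquad\nu|x|^3\leq s|x|\leq C_0(1+|x|),
$$
and so $|z|\leq C_\nu$. It follows that $|a-x|\leq C_\nu\mu$, $|g|+|\rho|\leq C_\nu\eta$ and $|r|\leq C_\nu(K\mu+L\eta)$. For small $\mu$ and $\eta$, the equation $o+sx=0$ now yields
$$
|h(x)+\nu Qx|\leq\gamma/4 .
$$
If $|x|>M\geq1$, this contradicts $x^Th(x)\geq\gamma|x|^2$. So $|x|\leq M$ and $Q\leq C_0$, and $|h(x)|\leq\gamma$ for small $\nu$.
\ep

\section{Answer to {\bf Q1}}

We first prove the lower bound.

\begin{Theorem}\label{thm-hard}
For every even $m\geq4$, SVL reduces in polynomial time to SP$(m)$, with $q=(-1,0,\ldots,0)^T$.
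\end{Theorem}

{\bf Proof.} Take $h$ from Proposition \ref{prop-h} and $G$ from Theorem \ref{thm-cubic}. Write $d=m-1=2l+3$.

{\bf Part 1} (a $P$-function of degree $d$). Let $\Theta(z)=1+\sum_i\tau^{N+1-i}z_i^2$ with $\tau$ small, and $\hat G=\Theta^lG$. Fix $j$ and split $z=(z',z'')$ after the $j$th coordinate. Let $J$ be the leading $j\times j$ block of $DG$, and let $G'$ and $\nabla'\Theta$ be the first $j$ components of $G$ and $\nabla\Theta$. The $j$th leading principal minor of $D\hat G$ equals
$$
\Theta^{lj}\,\det J\,\bigl(1+l\,\Theta^{-1}\,\nabla'\Theta^TJ^{-1}G'\bigr).
$$
By Euler's identity, $3G(z)-DG(z)z$ has degree at most two. Also $\|J^{-1}\|\leq C/(1+|z|^2)$. Hence $3J^{-1}G'=z'+w$ with $|w|\leq C(1+|z''|)$. Moreover,
$$
\nabla'\Theta^Tz'\geq0,\qquad|\nabla'\Theta|^2\leq4\tau^{N+1-j}\Theta,\qquad\tau^{N-j}(1+|z''|^2)\leq\Theta .
$$
So the last factor of the minor is at least $1-C\sqrt\tau\geq1/2$.

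Lemma \ref{lem-cong} thus applies to all the matrices $D\hat G(z)/(1+|z|)^{d-1}$ and gives a single matrix $U$. Let $e$ be the vector of ones and put
$$
F(z)=U\hat G\bigl(U^T(z-Re)\bigr),
$$
where $R$ is so large that the zero $z^*$ of $F$ is positive. The affine substitution changes $1+|z|$ by a moderate factor, so for some moderate $c_1$,
\begin{equation}\label{piF}
\pi(DF(z))\geq c_1(1+|z|)^{d-1}\qquad\forall z\in\R^N .
\end{equation}

{\bf Part 2} (the tensor). For $X=(x_0,z)$, define $\A\in T_{m,N+1}$ by
$$
\A X^{m-1}=\bigl(x_0^d,\;x_0^dF(z/x_0)\bigr).
$$
As $m$ is fixed, its entries can be computed in polynomial time. At $x_0=0$, the second block is the part $F^\infty$ of $F$ of degree $d$.

We check the defining inequality of a $P$-function at distinct points $(x_0,z)$ and $(\bar x_0,\bar z)$. If $x_0\neq\bar x_0$, the index $0$ works. If $x_0=\bar x_0\neq0$, we use that $F$ is a $P$-function by Lemma \ref{lem-GN} and that $x_0^m>0$. Let $x_0=\bar x_0=0$. By (\ref{piF}), $F(z)-c_2z^{[d]}$ is a $P$-function for $c_2=c_1/(2d)$. So for each $t>0$ there is $i$ with
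$$
t^{-d}(z_i-\bar z_i)(F_i(tz)-F_i(t\bar z))>c_2(z_i-\bar z_i)(z_i^d-\bar z_i^d)>0 .
$$
Letting $t\to\infty$ along a sequence with fixed $i$ gives $(z_i-\bar z_i)(F^\infty_i(z)-F^\infty_i(\bar z))>0$. Thus $\A$ is a strong $P$ tensor.

For $|z|=1$, (\ref{piF}) gives $\pi(DF^\infty(z))\geq c_1$, and so $\max_iz_iF^\infty_i(z)\geq c_1/d$ by Euler's identity. On the unit sphere, $\max_iX_i(\A X^{m-1})_i$ is $C$-Lipschitz. It is therefore at least $c_2$ when $|x_0|\leq c$, and it is always at least $x_0^m$. So (\ref{alpha}) holds with a moderate $\alpha$.

{\bf Part 3} (decoding). Let $X=(x_0,z)$ be an $\varepsilon$-solution with $\varepsilon\leq1/4$, and let $w=\A X^{m-1}+q$. Then $X_iw_i\leq\varepsilon\max\{|X_i|,|w_i|\}$. By (\ref{alpha}), $\alpha|X|^m\leq C(1+|X|)^{m-1}$, so $|X|\leq C$. The component with index $0$ gives $|x_0-1|\leq\varepsilon$. Hence $p=\min\{z,F(z)\}$ satisfies $|p|\leq C\varepsilon$.

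The vectors $\bar z=z-p$ and $\bar w=F(z)-p$ are nonnegative and complementary. So
$$
(\bar z_i-z_i^*)\bar w_i\leq0\ \ \forall i,\qquad|\bar w-F(\bar z)|\leq C\varepsilon .
$$
Suppose that $|\bar w-F(\bar z)|<c_1|\bar z-z^*|$. Then some matrix $E$ with $\|E\|<c_1$ satisfies $E(\bar z-z^*)=\bar w-F(\bar z)$. By (\ref{piF}) and Lemma \ref{lem-GN}, $F+E$ is a $P$-function. Its values at $\bar z$ and $z^*$ differ by $\bar w$, which is a contradiction. Therefore $|z-z^*|\leq C\varepsilon$. For small $\varepsilon$, Theorem \ref{thm-cubic}(ii) and Proposition \ref{prop-h}(iii) give the sink.
\ep

For the upper bound we follow a solution path. Its points have to be rounded in a way that does not depend on how they were reached.

\begin{Theorem}\label{thm-member}
For every even $m$, SP$(m)$ reduces in polynomial time to SVL.
\end{Theorem}

{\bf Proof.} For small $\delta$, put
$$
E_i(x)=(\A x^{m-1})_i+\delta x_i-\delta^{-1}\min\{x_i,0\}^2 .
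$$
By Lemma \ref{lem-GN}, $DE(x)$ is the sum of a matrix with nonnegative principal minors and a diagonal matrix with diagonal entries at least $\delta$. So $\det DE(x)\geq\delta^n$. By (\ref{alpha}), $|E(x)|\geq\alpha|x|^{m-1}$. Hence $E$ is a bijection, and $E^{-1}$ is $C$-Lipschitz on the ball of radius $|q|+1$. The path $x(t)=E^{-1}(-tq)$, $0\leq t\leq1$, starts at $0$ and lies in a ball whose moderate radius $R$ is independent of $\delta$.

Let $x=x(1)$ and $w=\A x^{m-1}+q$. If $x_i\geq0$, then $w_i=-\delta x_i$. If $x_i<0$, then $w_i>0$ and $x_i^2\leq\delta w_i$. So $x(1)$ is an $(\varepsilon/2)$-solution for small $\delta$.

From now on, distances are in the maximum norm. Let $\Delta$ be small and $\theta=\Delta/(8n+8)$. Since $DE$ is $C$-Lipschitz on the ball of radius $R+1$, a Newton step for $E(x)+tq=0$ from within $2\Delta$ of $x(t)$ at least halves the distance to $x(t)$. Let ${\cal N}_t(p)$ be the deterministic procedure that performs a fixed polynomial number of finely rounded Newton steps from $p$. It fails if an iterate leaves that ball, or if the final residual is too large to certify a distance of at most $\theta$ from $x(t)$. Thus every returned point is within $\theta$ of $x(t)$, and a point is returned whenever $p$ is within $2\Delta$ of $x(t)$.

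Consider the grids $\Gamma_i=\Delta(\mathbb Z^n+\frac i{n+1}e)$ for $i=0,\ldots,n$. Call $p\in\Gamma_i$ {\it good} for $t$ if ${\cal N}_t(p)$ returns a point within $\Delta/2-3\theta$ of $p$. Each coordinate of $x(t)$ is closer than $4\theta$ to a midpoint between grid values for at most one $i$. So some grid has a point within $\Delta/2-4\theta$ of $x(t)$, and this point is good. On the other hand, a good point of $\Gamma_i$ is within $\Delta/2-\theta$ of every $\theta$-approximation of $x(t)$, so it is the unique nearest point of $\Gamma_i$ to that approximation.

Let $p(t)$ be the good point with the least $i$. It can be computed from any output of ${\cal N}_t$ by testing $n+1$ candidates. Take $k$ so large that $x(t)$ moves by at most $\Delta$ in time $2^{-k}$ and that the grid points in the ball have $k$-bit codes. Let $s_j$ be the code of $p(j2^{-k})$. We obtain $s_0$ from $x(0)=0$, and $s_{j+1}$ by starting Newton's method at $p(j2^{-k})$. To verify a candidate $p$ at time $t$, we run ${\cal N}_t(p)$, reject if it fails, and otherwise compute $p(t)$ and compare it with $p$. This is an SVL instance, and its sink $p(1)$ is an $\varepsilon$-solution for small $\Delta$.
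\ep

Together, the two theorems answer {\bf Q1} for all orders other than two.

\begin{Corollary}
For every even $m\geq4$, SP$(m)$ is PromiseUEOPL-complete. In particular,
\begin{itemize}
\item[(i)] SP$(m)$ reduces in polynomial time to SP$(4)$;
\item[(ii)] if subexponentially secure indistinguishability obfuscation and injective one-way functions exist, then SP$(m)$ has no polynomial-time algorithm, even a randomized one.
\end{itemize}
\end{Corollary}

{\bf Proof.} Completeness and (i) follow from Theorems \ref{thm-hard} and \ref{thm-member}. Under the assumptions in (ii), SVL has no such algorithm \cite{bpr}.
\ep

Tensors of odd order can have the GUS-property although they are never strong $P$ tensors \cite{bhw}. The lower bound extends to them.

\begin{Corollary}
For every $m\geq4$, it is PromiseUEOPL-hard to compute the solution of TCP$(q,{\cal B})$ to polynomially many bits, given a tensor ${\cal B}$ of order $m$ with the GUS-property.
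\end{Corollary}

{\bf Proof.} For even $m$, this follows from Theorem \ref{thm-hard}. For odd $m$, take the tensor $\A$ of order $m-1$ constructed there, and define ${\cal B}X^{m-1}=(e^TX)\A X^{m-2}$. The mapping $X\mapsto(e^TX)^{1/(m-2)}X$ is a bijection of the nonnegative orthant. For every $q$, it carries the solutions of TCP$(q,{\cal B})$ onto those of TCP$(q,\A)$. So ${\cal B}$ has the GUS-property. For $q=(-1,0,\ldots,0)^T$, its solution is a moderate multiple of $(1,z^*)$, from which the sink can be recovered.
\ep

\section{Conclusions}

We proved that solving the tensor complementarity problem with a strong $P$ tensor is PromiseUEOPL-complete for every even order $m\geq4$. The problem is thus as hard as following an arbitrary verifiable path of exponential length. Unless SVL is easy, no method for this class runs in time polynomial in the size of the data and $\log(1/\varepsilon)$. The hard instances have positive solutions, so the lower bound also applies to the tensor equation $\A x^{m-1}=b$.

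Two cases remain open: tensors of order three with the GUS-property, and $P$-matrices. Our construction reaches neither, because the terms $xr^T$ and $Wr$ in (\ref{def-G}) are cubic as soon as the residual $r$ is nonlinear.

\end{document}
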